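# Whole-Sequence Convergence of Classical and Proximal Relaxed Methods to Regular, Possibly Chattering, Extremals of Analytic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for ordinary differential equations with real analytic data, a compact control set, and terminal, integral and pointwise state constraints. Chryssoverghi, Coletsos and Kokkinis identified the limits of a penalized gradient projection method and of a penalized conditional descent method. Here we prove convergence, assuming that the penalty is suitably tied to the tolerance and that no admissible accumulation point is abnormal. If a proximal term in the state is added to conditional descent and one accumulation point is regular, then the whole sequence of outer iterates converges to it. Regularity is a pointwise nondegeneracy condition on a Hamiltonian with at most two minimizers. It allows switchings, singular and chattering arcs of order one, and boundary arcs of first-order constraints that are inactive at both end times. The limit need not be isolated or locally optimal. Unmodified gradient projection converges strongly if, in addition, the control set is convex and the Hamiltonian has a single stationary point. Both results follow from a Łojasiewicz inequality at relaxed extremals.

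**Keywords:** Optimal control, state constraints, relaxed controls, singular arcs, penalty method, Łojasiewicz inequality.

**Mathematics Subject Classification:** 49M05, 49J45, 49K15

## 1 Introduction

This paper deals with state-constrained control problems for nonlinear ordinary differential equations, in classical and in relaxed form. Chryssoverghi, Coletsos and Kokkinis [5] analyzed two penalty methods for such problems. Their main result, Theorem 3.1 of [5], states that if the sequence produced by penalized gradient projection converges in $L^2$ and the multipliers stay bounded, then the limit is admissible and weakly extremal. They also describe relaxed accumulation points, both for this method and, in their Theorem 3.2, for penalized conditional descent. Convergence of the sequences is not proved there.

We prove it for analytic data, under a rule (3.1) for the parameters, when no admissible accumulation point is abnormal and one accumulation point satisfies a pointwise regularity condition. Theorem 3.2 below gives strong convergence of gradient projection when the Hamiltonian has one stationary point. Our main result, Theorem 3.3, concerns conditional descent with a proximal term in the state, which only adds a source term to the adjoint equation. Its limit may be a genuine Young measure, with switchings, chattering arcs and chattering boundary arcs. Corollary 3.4 transfers this result to proximal gradient projection for scalar bang-singular problems. No second-order sufficient condition is used, and the extremals may form a continuum. The hypotheses are stronger than those of [5]. We do not cover three or more simultaneous minimizers of the Hamiltonian, constraints or singular arcs of higher order, or pointwise constraints active at an end time. Examples close the paper.

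For related methods, with conclusions on accumulation points or residuals, see [9], [16], [17], [19]. For convergence under second-order sufficient conditions, see [7]. The closest published result known to us is that of Scagliotti [11], who proves a Łojasiewicz–Simon inequality and convergence of a gradient flow for analytic driftless systems with quadratic control cost and no constraints. Reduction to finite dimension goes back to Simon [13], and our finite-length arguments follow [1], [2]. Our count of arcs builds on ideas of Sussmann [14] and Hager [8]; see also [12], and [15] for subanalytic value functions. The matrix $Q$ in Lemma 2.7 comes from Jacobson's theory of the singular second variation [3].

## 2 The control problem and its regular extremals

The state equation is
$$y'=f(t,y,w(t)),\quad t\in I=[0,T],\qquad y(0)=y_{\rm in}\in\mathbb R^d,$$
where $w(t)$ belongs to a compact set $U\subset\mathbb R^{d'}$. We append all integral terms to the state. The problem is then to minimize $G_0=g_0(y(T))$ subject to the vector constraints
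$$G_1=g_1(y(T))=0,\qquad G_2=g_2(y(T))\le0,\qquad G_3(t)=g_3(t,y(t))\le0\quad(t\in I).$$

Let $W$ be the set of classical controls and $R\supset W$ the set of relaxed controls, with the weak star topology. A relaxed control used as an argument means integration in $u$. **Throughout, the data are real analytic on a neighbourhood of $I\times\mathbb R^d\times U$, and the relaxed states exist on $I$ and are uniformly bounded.** The set $R$ is convex, compact and metrizable, and $r\mapsto y_r$ is continuous into $C(I)^d$ [18]. The states are equi-Lipschitz. The letter $C$ denotes positive constants that may change from line to line.

A *multiplier* is a triple $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, where $\lambda_2\ge0$ and $\lambda_3$ is a vector of nonnegative measures on $I$. A *perturbation* is a vector measure $a$ with a continuous density $a_0$ and finitely many atoms $a_i$. We put $\|a\|=\|a_0\|_\infty+\sum|a_i|$. For $x=(t,y,p)$ let
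$$H(x,u)=p\cdot f(t,y,u),\qquad h(x)=\min_UH(x,\cdot),\qquad e(x,u)=H(x,u)-h(x).$$
Given $(r,\lambda,a)$, define $x(t)=(t,y_r(t),p(t))$ and the *gap* $\theta$ by
$$p(t)=\sum_{l=0}^2g_{ly}(y(T))^\top\lambda_l+\int_t^TH_y(x,r)\,ds+\int_{(t,T]}(g_{3y}^\top d\lambda_3+da),\qquad \theta=\int_Ie(x,r)\,dt .$$
Here $\lambda_0=1$ unless stated otherwise. By Fubini's theorem, every absolutely continuous $\delta$ with $\delta(0)=0$ satisfies
$$\sum_{l=0}^2\lambda_l\cdot g_{ly}\delta(T)+\int_I\delta\cdot da=\int_I\big(p\cdot\delta'-H_y(x,r)\cdot\delta\big)dt-\int_Ig_{3y}\delta\cdot d\lambda_3. \tag{2.1}$$
In particular, $-\theta$ is the least derivative of $G_0+\langle\lambda,G\rangle+\int y\cdot da$ in the directions $r'-r$, $r'\in R$, where $G=(G_1,G_2,G_3)$.

A control is *$\varepsilon$-admissible* if it violates no constraint by more than $\varepsilon$. The triple $(r,\lambda,a)$ is an *$\varepsilon$-extremal* if $r$ is $\varepsilon$-admissible, $\theta\le\varepsilon$, $G_{2j}\ge0$ whenever $\lambda_{2j}>0$, and $G_{3j}\ge0$ on the support of $\lambda_{3j}$. We call $r$ *extremal with multiplier $\lambda$* if $(r,\lambda,0)$ is a $0$-extremal. This means admissibility together with the strong minimum principle in normal form. We call $r$ *abnormal* if the same holds with $\lambda_0=0$ and $\lambda\ne0$.

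If $U$ is convex, fix $\gamma>0$, let $\pi(x,u)$ be the projection of $u-H_u(x,u)/\gamma$ onto $U$, and put
$$e^w(x,u)=H_u(x,u)\cdot(u-\pi)\ge\gamma|u-\pi|^2 .$$
The zeros of $e^w(x,\cdot)$ are the stationary points of $H(x,\cdot)$ on $U$. Replacing $e$ by $e^w$ defines the *weak* versions of the above notions.

**Lemma 2.1** *Let $(r_n,\lambda_n,a_n)$ be $\varepsilon_n$-extremals, with $\varepsilon_n\to0$, $r_n\to r$ and $(a_n)$ bounded.*

*(i) If $r$ is not abnormal, then $(\lambda_n)$ is bounded.*

*(ii) If $\lambda_n\to\lambda$ weak star and $\|a_n-a\|\to0$, then $(r,\lambda,a)$ is a $0$-extremal. If moreover $\lambda_3$ has no atoms, then $p_n$ and $\lambda_{3n}([0,\cdot])$ converge uniformly.*

*The same statements hold for the weak notions.*

**Proof.** (ii) The fundamental matrices of the adjoint equations converge uniformly. Since the measures $\lambda_{3n}$ are nonnegative, variation of constants shows that $p_n\to p$ boundedly off the atoms of $\lambda_3$. In the absence of atoms this convergence, like that of the distribution functions, is uniform. Dominated convergence and $r_n\to r$ give $\theta_n\to\theta$. Finally $r$ is admissible and $\langle\lambda,G(r)\rangle\ge0$, which gives the support conditions.

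(i) Otherwise, divide $(1,\lambda_n,a_n)$ by $\|\lambda_n\|\to\infty$ along a subsequence. Multiplying $p$ by $s\in(0,1]$ multiplies $e$ by $s$, and it multiplies $e^w$ by at most $s$, by monotonicity of the projection. The argument for (ii) therefore applies, with $\lambda_0=0$ in the limit. The limit multiplier has norm one because the measures are nonnegative. Thus $r$ is abnormal, a contradiction. ∎

### Regular points

A minimizer $\bar u$ of $H(\bar x,\cdot)$ on $U$ is *nondegenerate* if two conditions hold. First, near $\bar u$ the set $U$ is described by analytic equations $\psi_j=0$ and inequalities $\psi_j\le0$, active at $\bar u$ and with independent gradients. Let $\kappa_j$ be the Lagrange multipliers, and let $J_+$ index the equations and the inequalities with $\kappa_j>0$. Second, the Hessian in $u$ of $H+\sum\kappa_j\psi_j$ is positive definite on the common kernel of the $\psi_{ju}$, $j\in J_+$. Isolated points of $U$ are allowed.

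By Robinson's theorem [10], under these conditions the Karush–Kuhn–Tucker (KKT) system has a locally unique solution. It is Lipschitz with respect to $x$ and to an added linear term in $u$. If $J_+$ contains all the indices, we call $\bar u$ *strict*. The solution is then analytic, by the implicit function theorem.

Suppose that $H(\bar x,\cdot)$ has one or two minimizers $\bar u_i$, all nondegenerate. Let $u_i(x)$ be their continuations and $h_i(x)=H(x,u_i(x))$. Split $U$ into Borel sets $U_i$, each a relative neighbourhood of $\bar u_i$. For $x$ near $\bar x$,
$$H(x,u)\ge h_i(x)+C^{-1}|u-u_i(x)|^2\quad(u\in U_i),\qquad h=\min_ih_i. \tag{2.2}$$
Indeed, for large $A$ the function $H+\sum\kappa_j(x)\psi_j+A\sum_{J_+}\psi_j^2$ is uniformly strongly convex near $\bar u_i$. It is stationary and equal to $h_i(x)$ at $u_i(x)$, and it is at most $H$ on $U$ near $\bar u_i$. Compactness handles the remaining $u$.

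For two strict minimizers, introduce the analytic functions and vector fields
$$\sigma=h_1-h_2,\quad X_i=(1,h_{ip},-h_{iy}),\quad Y=X_1-X_2=(0,\sigma_p,-\sigma_y),\quad \dot\sigma=X_1\sigma=X_2\sigma .$$
Note that $\sigma_p=f(t,y,u_1)-f(t,y,u_2)$. Put also $\dot g_j(t,y,u)=g_{3jt}+g_{3jy}\cdot f(t,y,u)$.

A point $\bar x$ with $g_3\le0$ is *regular* if it is of one of the following types.

* **Type 1.** There is one minimizer, and it is nondegenerate. The $u$-gradients of the $\psi_j$, together with those of the $\dot g_j$ for the active pointwise constraints, are independent.
* **Type 2.** There are two minimizers, both strict, with $\sigma_p\neq0$ and $\dot\sigma\ne0$. At most one pointwise constraint is active, and it satisfies $\dot g_j(\bar u_1)\dot g_j(\bar u_2)<0$.
* **Type 3.** There are two minimizers, both strict, with $\sigma_p\ne0$, $\dot\sigma=0$ and $Y\dot\sigma<0$. No pointwise constraint is active.

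Type 2 covers transversal switchings and chattering boundary arcs. The inequality in type 3 is the strict generalized Legendre–Clebsch condition.

An extremal $\bar r$, with state $\bar y$, is **regular** if it is not abnormal, $G_3(\bar r)<0$ at $0$ and $T$, and for each of its multipliers all the points $x(t)$, $t\in I$, are regular.

**Lemma 2.2** *Let $(r,\lambda,a)$ be a $0$-extremal, $0<t<T$ and $a(\{t\})=0$. If $x(t)$ lies in a sufficiently small neighbourhood of a regular point, then $\lambda_3(\{t\})=0$.*

**Proof.** Suppose $n=\lambda_3(\{t\})\ne0$. Put $x^\pm=x(t\pm)$, so that $x^+=x(t)$, and $\Gamma(u)=n\cdot\dot g(t,y(t),u)$. Up to a constant, $H(x^-,\cdot)=H(x^+,\cdot)+\Gamma$. The function $n\cdot G_3$ has a maximum at $t$, and $r(s)$ is carried by minimizers for almost every $s$. Taking one-sided limits, we find minimizers $u^\pm$ of $H(x^\pm,\cdot)$ with $\Gamma(u^+)\le0\le\Gamma(u^-)$. Hence
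$$H(x^+,u^+)+\Gamma(u^+)\le H(x^+,u^-)+\Gamma(u^-).$$
Equality holds by minimality of $u^-$. Thus $\Gamma(u^+)=0$, which is impossible near a point of type 2. Also $u^+$ minimizes both Hamiltonians, so $\Gamma_u(u^+)$ is a combination of the $\psi_{ju}(u^+)$. This is impossible near a point of type 1. Near a point of type 3 no constraint is active. ∎

**Lemma 2.3** *Let $\bar r$ be regular. It is the only relaxed control with state $\bar y$. The curves $(x(\cdot),\lambda_3([0,\cdot]))$ given by its multipliers form a compact set $\mathcal X$ of continuous functions. As $\varepsilon+\|a\|+\|y_r-\bar y\|_\infty\to0$, the multipliers of $\varepsilon$-extremals $(r,\lambda,a)$ stay bounded, and the uniform distance from their curves to $\mathcal X$ tends to zero.*

**Proof.** Fix a multiplier of $\bar r$. A control $r$ with state $\bar y$ satisfies $H(x,r)=p\cdot\bar y'=h(x)$ almost everywhere, so it is carried by the minimizers. Its weights are determined by $\bar y'$, since $\sigma_p\ne0$. By compactness, $y_r\to\bar y$ therefore implies $r\to\bar r$. The multipliers of $\bar r$ have no atoms by Lemma 2.2, and the remaining assertions follow from Lemma 2.1. ∎

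### Counting arcs

Call a vector function *$(\eta,N)$-straight* if its interval of definition can be cut into at most $N$ pieces with the following property. In the interior of each piece, the function either vanishes identically, or has no zero and a direction whose oscillation is at most $\eta$.

**Lemma 2.4** *Given $n,\ell,C_0$ and $\eta\in(0,1)$, there is $N$ such that the following holds. Let $\phi_0,\dots,\phi_{n-1}$ be absolutely continuous $\mathbb R^\ell$-valued functions on a compact interval of length at most $1/N$, let $\phi_n=0$, and suppose that almost everywhere*
$$|\phi_k'-\phi_{k+1}|\le C_0(|\phi_0|+\dots+|\phi_k|),\qquad k<n .$$
*Then $\phi_0$ is $(\eta,N)$-straight.*

**Proof.** We use a matrix form of Pólya's factorization. The stacked vector $\phi$ solves $\phi'=(\Sigma+B(t))\phi$, where $\Sigma$ has identity blocks on the superdiagonal and $B$ is bounded, measurable and block lower triangular. On a short interval the fundamental matrix is close to the identity. It therefore factors as $L_1L_2$, with $L_1$ block lower unitriangular and $L_2$ block upper triangular, both uniformly Lipschitz and close to the identity. In
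$$L_2'L_2^{-1}=L_1^{-1}(\Sigma+B)L_1-L_1^{-1}L_1'$$
the left side is block upper triangular, and the right side is $\Sigma$ plus a block lower triangular matrix. Hence $\chi=L_1^{-1}\phi$ satisfies
$$\chi_0=\phi_0,\qquad\chi_k'=D_k(t)\chi_k+\chi_{k+1},\qquad\chi_n=0,$$
with uniformly bounded matrices $D_k$.

We argue by downward induction on $k$. Suppose that $\chi_{k+1}$ is straight with parameter $\eta'=\eta/72$. Let $Z$ be the fundamental matrix of $D_k$, and take the interval so short that $Z^{\pm1}$ are within $\eta'$ of the identity. Then $z=Z^{-1}\chi_k$ satisfies $z'=Z^{-1}\chi_{k+1}$. On a piece where $\chi_{k+1}=0$, the function $z$ is constant and no further cut is needed.

On another piece, the direction of $\chi_{k+1}$ is within $\eta'$ of a unit vector $\mathbf n$. Let $t_*$ minimize $|z|$ on the closed piece, and put $s=\int_{t_*}^t|\chi_{k+1}|$. Then $|z-z(t_*)-s\mathbf n|\le2\eta'|s|$. Since $|z-z(t_*)|\le2|z|$, we obtain $|s|\le4|z|$ and
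$$|z-(z(t_*)+s\mathbf n)|\le8\eta'|z| .$$
For $t\ne t_*$, the vector $\chi_k$ is thus nonzero, and its direction is within $18\eta'$ of that of $z(t_*)+s\mathbf n$. On each side of $t_*$ the latter direction moves monotonically along an arc of length at most $\pi$. Cutting these arcs into parts of length at most $\eta/2$ completes the induction. ∎

**Lemma 2.5** *Let $F$ and $V$ be analytic functions of $\zeta=(\xi,\mu)$ near $\bar\zeta$, where $\mu,V\in\mathbb R^\ell$, and let $A=V_\mu(\bar\zeta)$ be symmetric positive definite. There is $N$ such that the following holds. Let $\zeta(\cdot)$ be continuous on an open interval of length at most $1/N$, with $|\zeta-\bar\zeta|\le1/N$ and $\xi'=F(\zeta)$. Put $v=V(\zeta)$, and suppose that each $\mu_j$ is locally constant where $v_j\ne0$. Then the interval can be cut into at most $N$ pieces on each of which, for every $j$, either $\mu_j$ is constant or $v_j\equiv0$. On each piece, $\zeta$ is an integral curve of one of $2^\ell$ fixed analytic vector fields.*

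**Proof.** We first show that $\mu$ is Lipschitz, following Hager [8]. If $(\mu(t)-\mu(s))\cdot(v(t)-v(s))=0$, positivity of $A$ gives
$$|\mu(t)-\mu(s)|\le C|\xi(t)-\xi(s)|\le C_1|t-s|.$$
On any open subinterval, argue by induction on the number of components of $v$ that have a zero there. The $\mu_j$ with other indices are constant. The displayed estimate holds between points of the common zero set of these components. Off this set, $\mu$ is locally $C_1$-Lipschitz by induction. Inserting the first and last common zeros in $[s,t]$ gives the bound $C_1|t-s|$ for all $s<t$.

Put $\phi=V_\xi F$. For an index set $J$, let $b_J(\zeta,\mathbf n)$ be the unique vector supported in $J$ for which $\mathbf n+V_\mu(\zeta)b_J$ vanishes on $J$. It is analytic in $\zeta$ and linear in $\mathbf n$. Let $J(t)=\{j:v_j(t)=0\}$. Since $v_j'=0$ almost everywhere on $\{v_j=0\}$, we have
$$\mu'=b_{J(t)}(\zeta,\phi),\qquad v'=\phi+V_\mu\mu'\qquad\text{a.e.}$$
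The fields in the statement are $(F,b_J(\zeta,\phi))$.

Let $X=(F,0)$. The ring of analytic germs at $\bar\zeta$ is Noetherian, so $|X^n\phi|\le C\sum_{k<n}|X^k\phi|$ near $\bar\zeta$ for some $n$. As $|\mu'|\le C|\phi|$, Lemma 2.4 applies to the functions $X^k\phi(\zeta(t))$, $k<n$. On a piece where $\phi\equiv0$, the function $\mu$ is constant. It remains to treat a piece where the direction of $\phi$ has oscillation at most $\eta$.

For a unit vector $\mathbf n$, put $\bar b_J=b_J(\bar\zeta,\mathbf n)$. Since $\bar b_{J'}\cdot(\mathbf n+A\bar b_{J'})=0$, we have
$$-\bar b_{J'}\cdot(\mathbf n+A\bar b_J)=\bar b_{J'}\cdot A(\bar b_{J'}-\bar b_J)>0 \tag{2.3}$$
whenever $\bar b_J\ne\bar b_{J'}$ and $\bar b_J\cdot A\bar b_J\le\bar b_{J'}\cdot A\bar b_{J'}$. The left side stays positive if $\mathbf n+A\bar b_J$ is replaced by $\mathbf n'+V_\mu(\zeta) b_J(\zeta,\mathbf n')$, with $(\zeta,\mathbf n')$ in a neighbourhood of $(\bar\zeta,\mathbf n)$. By compactness of the sphere, $\eta$ and $N$ can be chosen so that, on each piece, $(\zeta,\phi/|\phi|)$ stays in one such neighbourhood.

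Call $\bar b_{J(t)}$ the *label* of $t$. Among the labels that occur on a set of positive measure, let $b$ maximize $b\cdot Ab$, and put $\omega=-b\cdot v$. At times with label $b$ we have $\omega=0$, hence $\omega'=0$ almost everywhere. At almost all other times $\omega'>0$, by (2.3). So $\{\omega=0\}$ is an interval. Up to null sets, only the label $b$ occurs in it, and $b$ does not occur outside it. Repeating this on the remaining intervals, we obtain boundedly many intervals with one label each.

If that label has a nonzero component $j$, then $v_j\equiv0$. If it is zero, choose $j$ with $\mathbf n_j\ne0$. Then $j\notin J(t)$ almost everywhere, so $\mu_j$ is constant. In the first case, eliminate $\mu_j$ from $V_j=0$ by the analytic implicit function theorem; this replaces $A$ by a Schur complement. In the second case, append $\mu_j$ to $\xi$; this replaces $A$ by a principal submatrix. Induction on $\ell$ finishes the proof. ∎

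Given $(r,\lambda,a)$, an *$\eta$-piece at $\bar x$* is an interval $(t',t'')\subset I$ of length at most $\eta$ on which $|x-\bar x|\le\eta$, $|a_0|\le\eta$, the mass of $\lambda_3$ is at most $\eta$, and neither $a$ nor $\lambda_3$ has an atom. When there are two minimizers, we write $\nu(t)=r(t)(U_1)$ and $X_\nu=\nu X_1+(1-\nu)X_2$.

**Lemma 2.6** *For each regular point $\bar x$ there are $\eta>0$, $N$, and finitely many analytic vector fields with the following properties. Along the integral curves of each field, fixed analytic functions give the time, the state, and the at most two atoms and weights of a relaxed control satisfying the state equation. On an $\eta$-piece at $\bar x$, every $0$-extremal with $a_0=0$ consists of at most $N$ such arcs.*

**Proof.** *Type 1.* For each pointwise constraint active at $\bar x$, put $\mu_j(t)=\lambda_{3j}((t',t])$ and $\Gamma_j=\dot g_j$. Let $q=p+\sum\mu_jg_{3jy}$, summed over these constraints. For each control constraint outside $J_+$, add the components $\mu_j=-\kappa_j(x(t))$ and $\Gamma_j=\psi_j$. The control is stationary for $q\cdot f-\mu\cdot\Gamma$ on the manifold $\{\psi_j=0,\ j\in J_+\}$. By nondegeneracy it is an analytic function $u(\xi,\mu)$, where $\xi=(t,y,q)$. The measure cancels in the equation for $q$, so $\xi'=F(\xi,\mu)$ with $F$ analytic.

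Put $V=\Gamma(t,y,u(\xi,\mu))$. If the columns of $Z$ are a basis of the tangent space of the manifold and $\mathcal H$ is the Hessian of the Lagrangian, then
$$V_\mu=\Gamma_uZ(Z^\top\mathcal HZ)^{-1}Z^\top\Gamma_u^\top .$$
This matrix is positive definite by the independence assumption. Where $v_j\ne0$ the corresponding constraint is inactive; for a state constraint this holds because $G_{3j}\le0$ is $C^1$ with derivative $v_j$. So $\mu_j$ is locally constant there, and Lemma 2.5 applies.

*Type 2.* Where $\sigma\ne0$, the control is $u_1(x)$ or $u_2(x)$. Let $g$ be the active constraint, if there is one. Since $\dot g(u_i)\ne0$, we have $\sigma=0$ at every contact time. Off the contact set, $\sigma$ is strictly monotone. Hence the contact set is an interval, possibly empty, and $\sigma$ has at most one zero in each complementary interval. Between these points $x'=X_1$ or $x'=X_2$. On the contact interval,
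$$\nu\dot g(u_1)+(1-\nu)\dot g(u_2)=0,\qquad\dot\sigma\,dt=(\sigma_p\cdot g_y)\,d\lambda_3 .$$
As $\sigma_p\cdot g_y=\dot g(u_1)-\dot g(u_2)\ne0$, both $\nu$ and the density of $\lambda_3$ are analytic functions of $x$.

*Type 3.* Exchanging the minimizers if necessary, we may assume $X_1\dot\sigma<0$ near $\bar x$. Then $\sigma$ is concave in $t$ where it is negative, so $\{\sigma\ge0\}$ is an interval. Outside it $x'=X_1$. In its interior $x'=X_2+\nu Y$. There $\dot\sigma\ne0$ implies $\sigma>0$, and hence $\nu=0$ nearby. Put
$$\mu=\int\nu\,dt,\qquad\xi=\exp(-\mu Y)x,\qquad V(\xi,\mu)=-\dot\sigma(\exp(\mu Y)\xi).$$
Then $\xi'$ is an analytic function of $(\xi,\mu)$, and $V_\mu=-Y\dot\sigma>0$. Lemma 2.5 gives boundedly many pieces on which $\nu=0$ or $\nu=-X_2\dot\sigma/Y\dot\sigma$. ∎

### A Łojasiewicz inequality

**Lemma 2.7** *For each regular point $\bar x$ there are $\eta,C>0$ such that the following holds. Let $(t',t'')$ be an $\eta$-piece at $\bar x$ of an $\varepsilon$-extremal $(r,\lambda,a)$. Let $\tilde r$ be $\varepsilon$-admissible, and suppose that $\delta=y_{\tilde r}-y_r$ satisfies $\|\delta\|_\infty\le\eta$. Put $L=p\cdot\delta'-H_y(x,r)\cdot\delta$. Then, with integrals over $(t',t'')$,*
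$$\int L\,dt-\int g_{3y}\delta\cdot d\lambda_3\ \ge\ C^{-1}\!\int|\delta|^2dt-C\big(\varepsilon+|\delta(t')|^2+|\delta(t'')|^2\big). \tag{2.4}$$

**Proof.** Write $e=e(x,r)$ and $D^2=e(x,r)+e(x,\tilde r)$, so that $\int e\,dt\le\varepsilon$. Taylor's formula and the support condition give
$$L=D^2-2e+[H_y(x,\tilde r)-H_y(x,r)]\cdot\delta+O(|\delta|^2), \tag{2.5}$$
$$g_{3jy}\cdot\delta\le\varepsilon+C|\delta|^2\quad\text{on the support of }\lambda_{3j}. \tag{2.6}$$

*Type 1.* By (2.2), both $\delta'$ and the bracket in (2.5) are $O(D+|\delta|)$. The left side of (2.4) is thus at least $\frac12\int D^2-C\sup|\delta|^2-C\varepsilon$, the supremum being taken over the piece. Gronwall's lemma gives $\sup|\delta|^2\le C|\delta(t')|^2+C\eta\int D^2$. For small $\eta$ this proves (2.4).

For the other two types, write $\delta=s\sigma_p+\delta^\perp$ with $\delta^\perp\perp\sigma_p(x)$. The analytic symmetric matrix
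$$Q(x)=-\frac{\sigma_y\sigma_p^\top+\sigma_p\sigma_y^\top}{|\sigma_p|^2}+\frac{(\sigma_p\cdot\sigma_y)\,\sigma_p\sigma_p^\top}{|\sigma_p|^4}$$
satisfies $Q\sigma_p=-\sigma_y$. By (2.2),
$$dx=\big(X_\nu+O(\sqrt e+\eta)\big)dt+O(1)\,d\lambda_3, \tag{2.7}$$
and the error terms have no time component.

*Type 2.* Let $\omega=\tilde r(t)(U_1)-\nu$. From (2.2) and (2.5),
$$|\sigma\omega|\le D^2,\qquad\delta'=\omega\sigma_p+O(D+|\delta|),\qquad L=D^2-2e+\omega\,\sigma_y\cdot\delta+O(D|\delta|+|\delta|^2).$$
Put $S=\frac12\delta\cdot Q\delta+N\sigma|\delta|^2$, with $N$ real. The derivative of the first term cancels $\omega\,\sigma_y\cdot\delta$. Using (2.7) and $|\sigma|\le C\eta$, we obtain
$$L\,dt+dS\ge\big[D^2-2e+N\dot\sigma|\delta|^2-C|\delta|(D+|\delta|)-C|N|\eta(D^2+|\delta|^2)\big]dt-C(1+|N|)|\delta|^2d\lambda_3,$$
with $C$ independent of $N$ and $\eta$. Fix $N$ so that $N\dot\sigma(\bar x)$ is large. For small $\eta$, the bracket is at least $\frac12(D^2+|\delta|^2)-2e$. If no constraint is active, integration gives (2.4).

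If $g$ is active, put $B=\int|\delta|^2d\lambda_3$. By (2.6), $-g_y\cdot\delta\ge|g_y\cdot\delta|-2\varepsilon-C|\delta|^2$ on the support of $\lambda_3$. So the left side of (2.4) is at least
$$\tfrac12\int(D^2+|\delta|^2)dt+\int|g_y\cdot\delta|\,d\lambda_3-CB-C\big(\varepsilon+|\delta(t')|^2+|\delta(t'')|^2\big). \tag{2.8}$$
Since $g_y\cdot\sigma_p\ne0$, we have $|\delta|\le C(|g_y\cdot\delta|+|\delta^\perp|)$. The term $\omega\sigma_p$ drops out when $\delta^\perp$ is differentiated, so
$$\sup|\delta^\perp|\le|\delta(t')|+C\int(D+|\delta|)dt+C\int|\delta|\,d\lambda_3 .$$
Both $|\delta|$ and the mass of $\lambda_3$ are at most $\eta$. Therefore
$$B\le C\eta\Big[\int|g_y\cdot\delta|\,d\lambda_3+|\delta(t')|^2+\int(D^2+|\delta|^2)dt+B\Big].$$
For small $\eta$, the term $CB$ is absorbed in (2.8), and (2.4) follows.

*Type 3.* Here $\lambda_3$ vanishes on the piece. Double primes denote second differentials in $x$. For $N\ge1$ and $N\eta\le1$, define
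$$S(x,\delta)=\tfrac12\delta\cdot Q\delta+\tfrac N2(t-t')|\delta^\perp|^2-\tfrac16\sigma''[Y,Y]s^3,\qquad\Delta=(0,\delta,S_\delta).$$
Since $H_p=f$, we have the exact identity
$$L+\frac{dS}{dt}=H(x+\Delta,\tilde r)-H(x,r)-H_x(x,r)\cdot\Delta+S_x\cdot x' .$$
Let $h_\nu=\nu h_1+(1-\nu)h_2$. Then $H(x+\Delta,\tilde r)\ge h(x+\Delta)$, $H(x,r)=h(x)+e$, and $H_x(x,r)=\nabla h_\nu(x)+O(\sqrt e)$. Moreover $h_\nu-h=\nu\sigma^++(1-\nu)\sigma^-$ is a $1$-Lipschitz function of $\sigma$. With (2.7), this gives
$$L+\frac{dS}{dt}\ge\tfrac12h_\nu''[\Delta,\Delta]+S_x\cdot X_\nu-|\sigma(x+\Delta)-\sigma(x)|-e-C\sqrt e\,|\delta|-C\eta|\delta|^2. \tag{2.9}$$
By the choice of $S$,
$$\Delta=sY+O(|\delta^\perp|+|\delta|^2),\qquad\nabla\sigma\cdot\Delta=-\tfrac12\sigma''[Y,Y]s^2 .$$
Hence, up to errors $O(|\delta||\delta^\perp|+N\eta|\delta|^2)$, the increment of $\sigma$ in (2.9) vanishes and the first two terms on the right add up to
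$$\tfrac12s^2\big(h_\nu''[Y,Y]+\sigma_p\cdot(X_\nu Q)\sigma_p\big)+\tfrac N2|\delta^\perp|^2 .$$
Differentiate $Q\sigma_p+\sigma_y=0$ along $X_i$ and multiply by $\sigma_p$. Differentiate also $\dot\sigma=X_i\sigma$ along $Y$. The results are
$$\sigma_p\cdot(X_iQ)\sigma_p=-\sigma''[X_i,Y],\qquad Y\dot\sigma=\sigma''[X_i,Y]-h_i''[Y,Y].$$
So the coefficient of $s^2/2$ is $-Y\dot\sigma>0$, whatever the value of $\nu$. The constants in the errors do not depend on $N$. Choosing $N$ large and then $\eta$ small, we get $L+dS/dt\ge C^{-1}|\delta|^2-Ce$. Since $|S|\le C|\delta|^2$, integration gives (2.4). ∎

**Theorem 2.8** *Let $\bar r$ be a regular extremal. There are $\vartheta\in(\frac12,1)$ and $\eta_0,C>0$ such that*
$$|G_0(r)-G_0(\bar r)|^{2\vartheta}\le C\big(\varepsilon+\|a_0\|_{L^2}^2\big) \tag{2.10}$$
*for every $\varepsilon$-extremal $(r,\lambda,a)$ in which $a$ and $\lambda_3$ have no atoms and $\varepsilon+\|a\|+\|y_r-\bar y\|_\infty\le\eta_0$.*

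**Proof.** Cover the points $x(t)$ of the curves in $\mathcal X$ by finitely many balls, centred at regular points and with half the radii allowed in Lemmas 2.2, 2.6 and 2.7. The family $\mathcal X$ is equicontinuous. By Lemma 2.3 we can therefore choose nodes $0=t_0<\dots<t_n=T$ and $\eta>0$ as follows. If $(r,\lambda,a)$ is an $\varepsilon$-extremal with $\varepsilon,\|a\|,\|y_r-\bar y\|_\infty\le\eta$, and $a,\lambda_3$ have atoms only at nodes, then $\|\lambda\|\le C$ and each $(t_{i-1},t_i)$ is a piece to which those lemmas apply.

Put $\Pi y=(y(t_1),\dots,y(t_n))$. Take such a triple and an $\varepsilon$-admissible $\tilde r$ with $\|y_{\tilde r}-\bar y\|_\infty\le\eta$, decreasing $\eta$ if necessary, and sum (2.4) in (2.1). By Taylor's formula, as in (2.6), the terminal terms and the atoms of $\lambda_3$ cause a loss of at most $C(\varepsilon+|\Pi\delta|^2)$. Thus, for a fixed large $K$,
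$$G_0(\tilde r)-G_0(r)+\int_I\delta\cdot da+\tfrac K2|\Pi\delta|^2\ge C^{-1}\big(\|\delta\|_{L^2}^2+|\Pi\delta|^2\big)-C\varepsilon. \tag{2.11}$$

Define a function of finitely many variables by
$$\varphi(z)=\min\big\{G_0(r)+\tfrac K2|\Pi y_r-z|^2:\ r\text{ admissible},\ \|y_r-\bar y\|_\infty\le\eta\big\}.$$
By (2.11) at $\bar r$, the only minimizer for $\bar z=\Pi\bar y$ is $\bar r$. Hence minimizers tend to $\bar r$ as $z\to\bar z$.

Fix $z$ near $\bar z$, and replace admissibility in this problem by a quadratic penalty with weight tending to infinity. A subsequence of the penalized minimizers converges to a minimizer $r_z$. The bound $\|y_r-\bar y\|_\infty\le\eta$ is eventually inactive, so their gaps vanish for the penalty multipliers. These multipliers are bounded by Lemma 2.3. Lemma 2.1 then yields a $0$-extremal $(r_z,\lambda_z,a_z)$, where $a_z$ consists of the atoms $K(\Pi y_{r_z}-z)$ at the nodes. By Lemma 2.2 its multiplier has no atoms off the nodes.

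At this triple, (2.11) reads
$$G_0(\tilde r)+\tfrac K2|\Pi y_{\tilde r}-z|^2\ge\varphi(z)+C^{-1}\|y_{\tilde r}-y_{r_z}\|_{L^2}^2-C\varepsilon. \tag{2.12}$$
With $\varepsilon=0$, this shows that the minimizing state is unique. By Danskin's theorem, $\varphi$ is $C^1$ near $\bar z$ and $\nabla\varphi(z)=K(z-\Pi y_{r_z})$.

We next show that $\varphi$ is subanalytic. By Lemma 2.6, each $r_z$, including $\bar r$, consists of boundedly many arcs of finitely many analytic fields. We may take the radii in that lemma so small that the flows are analytic on neighbourhoods of the closed balls of initial points and durations concerned. Consider all such concatenations whose arcs fit together into a trajectory on $I$ starting at $y_{\rm in}$, with weights in $[0,1]$ and atoms in $U$, which is admissible and satisfies $\|y-\bar y\|_\infty\le\eta$. These conditions are first-order formulas in restricted analytic functions, and such formulas define globally subanalytic sets [6]. The family consists of competitors for $\varphi(z)$ and contains $r_z$. Minimizing over it thus gives $\varphi(z)$, so $\varphi$ is subanalytic near $\bar z$.

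A $C^1$ subanalytic function satisfies the Łojasiewicz gradient inequality near each critical point [4]: for some $\vartheta<1$,
$$|\varphi(z)-\varphi(\bar z)|^\vartheta\le C|\nabla\varphi(z)| . \tag{2.13}$$
We may increase $\vartheta$ so that $\vartheta>\frac12$.

Now let $(r,\lambda,a)$ be as in the statement. Put $z=\Pi y_r$ and $\delta=y_{r_z}-y_r$. Apply (2.11) with $\tilde r=r_z$, and (2.12) with $\tilde r=r$. This gives
$$C^{-1}\big(\|\delta\|_{L^2}^2+|\Pi\delta|^2\big)-\|a_0\|_{L^2}\|\delta\|_{L^2}-C\varepsilon\le\varphi(z)-G_0(r)\le C\varepsilon .$$
Since $|\nabla\varphi(z)|=K|\Pi\delta|$, it follows that
$$|\nabla\varphi(z)|^2+|\varphi(z)-G_0(r)|\le C(\varepsilon+\|a_0\|_{L^2}^2).$$
Together with (2.13) and $\varphi(\bar z)=G_0(\bar r)$, this proves (2.10). ∎

## 3 Convergence of the classical and relaxed methods

Let $b,c\in(0,1)$, $\zeta_k\in(0,1]$ and $\tau\ge0$. Choose decreasing tolerances $\beta_m\in(0,1]$ and penalties $M_m$ such that, for some $M>0$ and $\varsigma\in(\frac12,1]$,
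$$M_m=M\beta_m^{-2},\qquad\beta_m\le C\beta_{m+1},\qquad\sum_{j\ge m}\beta_j\le C\beta_m^{\varsigma}. \tag{3.1}$$
Examples are $\beta_m=2^{-m}$ and $\beta_m=m^{-3}$. We always increase $\vartheta$ in (2.10) so that $2\vartheta\varsigma\ge1$. Put
$$P=\tfrac12\big(|G_1|^2+|G_2^+|^2+\|G_3^+\|_{L^2}^2\big),\qquad G^m=G_0+M_mP,\qquad\lambda^m(r)=M_m(G_1,G_2^+,G_3^+dt).$$
Since $G_3$ is uniformly bounded and Lipschitz in time, $\|G_3^+\|_\infty^2\le C\|G_3^+\|_{L^1}$. As $2M_mP=\langle\lambda^m(r),G(r)\rangle$, a bound on $\lambda^m(r)$ implies that
$$r\text{ is }C\beta_m\text{-admissible},\qquad M_mP(r)\le C\beta_m. \tag{3.2}$$

Stage $m$ of either method starts at $r^{m-1}$, with state $y^{m-1}$, and decreases
$$F^m(r)=G^m(r)+\tfrac\tau2\|y_r-y^{m-1}\|_{L^2}^2 .$$
It ends at a control $r^m$ satisfying
$$F^m(r^m)\le G^m(r^{m-1}),\qquad\theta(r^m,\lambda^m,a^m)\le C\beta_m, \tag{3.3}$$
where $\lambda^m=\lambda^m(r^m)$ and $a^m=\tau(y^m-y^{m-1})dt$. For gradient projection the gap is the weak one. Accumulation points are always those of $(r^m)$ in the compact set $R$.

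**Lemma 3.1** *Assume (3.1) and (3.3). Suppose that one accumulation point $\bar r$ is admissible and that no admissible accumulation point is abnormal. Then $(\lambda^m)$ is bounded and all accumulation points are extremal. For large $A$, the functions*
$$E^m(r)=G^m(r)-G_0(\bar r)+A\sum_{j\ge m}\beta_j$$
*and the numbers $E_m=E^m(r^m)$ satisfy $E_m\downarrow0$ and, for $m\ge2$,*
$$E_{m-1}\ge E^m(r^{m-1})+\beta_m\ge E_m+\tfrac\tau2\|y^m-y^{m-1}\|_{L^2}^2+\beta_m. \tag{3.4}$$
*The same holds for the weak notions.*

**Proof.** By (3.3), the numbers $P(r^m)+(G_0(r^m)-\min_RG_0)/M_m$ are nonincreasing. Hence $P(r^m)$ converges, and its limit is $P(\bar r)=0$. All accumulation points are therefore admissible, and Lemma 2.1(i) bounds $(\lambda^m)$. By (3.1) and (3.2),
$$G^m(r^{m-1})-G^{m-1}(r^{m-1})\le C\beta_{m-1}.$$
This gives (3.4) for $A\ge C+1$. Along a subsequence converging to $\bar r$ we have $E_m\to0$, so $E_m\downarrow0$. By (3.4) and equicontinuity, $\|a^m\|\to0$. Lemma 2.1(ii) now gives extremality. ∎

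In the classical method, $U$ is convex. For $\tau=0$ it is Algorithm 1 of [5], with equal penalty parameters.

**Algorithm 1**

*Step 1.* Take $w_0=r^0\in W$, $k=0$ and $m=1$.

*Step 2.* Let $v_k$ minimize $DF^m(w_k,v-w_k)+\frac\gamma2\|v-w_k\|_{L^2}^2$ over $W$, and put $d_k=DF^m(w_k,v_k-w_k)$.

*Step 3.* If $|d_k|\le\beta_m$, record $r^m=w^m=w_k$, increase $m$ and return to Step 2.

*Step 4.* Let $\alpha_k$ be the largest $\alpha\in(0,1]$ of the form $c^j\zeta_k$, $j\in\mathbb Z$, with $F^m(w_k+\alpha(v_k-w_k))\le F^m(w_k)+b\alpha d_k$.

*Step 5.* Put $w_{k+1}=w_k+\alpha_k(v_k-w_k)$, increase $k$ and return to Step 2.

Here $v_k=\pi(x,w_k)$ pointwise, so $|d_k|$ is the weak gap and $\gamma\|v_k-w_k\|_{L^2}^2\le|d_k|$. For fixed $m$, the derivative of $F^m$ along the search segments is uniformly Lipschitz. Each step with $|d_k|>\beta_m$ therefore lowers $F^m$ by at least a fixed amount. So every stage is finite, and (3.3) holds with the weak gap.

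Call a weak extremal *simple* if it is not weakly abnormal, $G_3<0$ at $0$ and $T$, and the following holds for each weak multiplier and each $t$: the point $x(t)$ is of type 1, and $H(x(t),\cdot)$ has only one stationary point on $U$. Its weak and strong multipliers then coincide, so it is regular and classical.

**Theorem 3.2** *Let $U$ be convex, and run Algorithm 1 with $\tau=0$ and (3.1). Suppose that no admissible accumulation point is weakly abnormal and that one accumulation point $\bar w$ is simple. Then $(\lambda^m)$ is bounded, and the whole sequence $(w_k)$ converges to $\bar w$ in $L^2$ and almost everywhere, or ends at $\bar w$. Moreover, for some $\rho>0$,*
$$\sum_k\|w_{k+1}-w_k\|_{L^2}<\infty,\qquad\|w^m-\bar w\|_{L^2}\le C\beta_m^{\rho}.$$

**Proof.** We first show that $e(x,u)\le Ce^w(x,u)$ for all $u\in U$ and all $x$ near a point $\bar x$ of a curve in $\mathcal X$. For $u$ away from the minimizer $\bar u$, this follows by compactness, since $e^w(\bar x,u)>0$. Let $u$ be near $\bar u$. The point $\pi=\pi(x,u)$ is stationary on $U$ for $H(x,\cdot)$ plus the linear term with coefficient
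$$H_u(x,u)-H_u(x,\pi)+\gamma(\pi-u)=O(|u-\pi|).$$
Robinson's theorem gives $|\pi-u_1(x)|\le C|u-\pi|$. Taylor's formula and the variational inequality for $\pi$ then give
$$e\le e^w+H_u(x,u)\cdot(\pi-u_1)+C|u-u_1|^2\le e^w+C|u-\pi|^2\le Ce^w .$$

Let $E=E^m(w_k)$ be the current value during the run. By Step 4 and Lemma 3.1, it decreases to zero. We claim that, for $w_k$ in a small $L^2$ ball around $\bar w$,
$$E^{2\vartheta}\le C\max(|d_k|,\beta_m). \tag{3.5}$$
As $E$ is bounded, we may assume that the maximum is small. Lemma 2.3 holds for weak $\varepsilon$-extremals near a simple extremal, with the same proof. Hence $\lambda^m(w_k)$ is bounded and the associated curve is close to $\mathcal X$. By (3.2) and the first paragraph, $(w_k,\lambda^m(w_k),0)$ is a $C\max(|d_k|,\beta_m)$-extremal. Theorem 2.8, (3.1) and (3.2) now give (3.5).

At a descent step $|d_k|>\beta_m$. The new value $E'$ therefore satisfies
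$$E-E'\ge b\alpha_k|d_k|\ge C^{-1}E^\vartheta\|w_{k+1}-w_k\|_{L^2}.$$
By concavity, $\|w_{k+1}-w_k\|_{L^2}\le C(E^{1-\vartheta}-E'^{\,1-\vartheta})$.

A subsequence of $(w^m)$ converges in $R$ to the classical control $\bar w$, hence also in $L^2$. Start from a term for which $\|w^m-\bar w\|_{L^2}+CE_m^{1-\vartheta}$ is less than the radius of the ball. Summation shows that the iterates never leave the ball and that their remaining length is at most $CE_m^{1-\vartheta}$. Finite length gives convergence in $L^2$ and almost everywhere. The error bound follows from (3.5) at Step 3. ∎

In the relaxed method, $U$ need not be convex. For $\tau=0$ it is Algorithm 2 of [5], again with equal penalty parameters.

**Algorithm 2**

*Step 1.* Take $r_0=r^0\in R$, $k=0$ and $m=1$.

*Step 2.* Let $\hat r_k$ minimize $DF^m(r_k,r'-r_k)$ over $r'\in R$, by pointwise minimization of $H$, and let $d_k$ be the minimum.

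*Step 3.* If $|d_k|\le\beta_m$, record $r^m=r_k$, increase $m$ and return to Step 2.

*Step 4.* Determine $\alpha_k$ as in Algorithm 1, along the segment from $r_k$ to $\hat r_k$.

*Step 5.* Take any $r_{k+1}\in R$ with $F^m(r_{k+1})\le F^m(r_k+\alpha_k(\hat r_k-r_k))$, increase $k$ and return to Step 2.

Here $|d_k|$ is the gap. As before, every stage is finite and (3.3) holds.

**Theorem 3.3** *Assume $\tau>0$ and (3.1). Let $(r^m)$ be generated by Algorithm 2, or more generally satisfy (3.3). Suppose that no admissible accumulation point is abnormal and that one accumulation point $\bar r$ is regular. Then $(\lambda^m)$ is bounded, and the whole sequence $(r^m)$ converges to $\bar r$ in $R$. Moreover, for some $\rho>0$,*
$$\sum_m\|y^{m+1}-y^m\|_{L^2}<\infty,\qquad\|y^m-\bar y\|_\infty\le Cm^{-\rho}.$$

**Proof.** Put $\Gamma_m=(\|y^m-y^{m-1}\|_{L^2}^2+\beta_m)^{1/2}$. By Lemma 3.1 the multipliers are bounded, $E_m\downarrow0$, and
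$$\Gamma_m^2\le C(E_{m-1}-E_m). \tag{3.6}$$
By (3.2) and (3.3), $(r^m,\lambda^m,a^m)$ is a $C\beta_m$-extremal, and $\|a^m\|\to0$. Differences of states satisfy $\|\cdot\|_\infty\le C\|\cdot\|_{L^2}^{2/3}$. Hence, if $m$ is large and $y^m$ lies in a small $L^2$ ball around $\bar y$, Theorem 2.8, (3.1) and (3.2) give
$$E_m^\vartheta\le C\Gamma_m. \tag{3.7}$$
By (3.6), (3.7) and concavity, $\Gamma_{m+1}^2\le C\Gamma_m(E_m^{1-\vartheta}-E_{m+1}^{1-\vartheta})$. Consequently
$$2\Gamma_{m+1}\le\Gamma_m+C(E_m^{1-\vartheta}-E_{m+1}^{1-\vartheta}).$$
As long as $y^m,\dots,y^n$ lie in the ball, summation yields
$$\sum_{j=m+1}^{n+1}\Gamma_j\le\Gamma_m+CE_m^{1-\vartheta}. \tag{3.8}$$
The right side tends to zero. Starting from a large $m$ with $y^m$ close to $\bar y$, we see by induction that the states never leave the ball. They therefore have finite length and converge to $\bar y$. By Lemma 2.3, $r^m\to\bar r$.

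For large $m$, (3.6) and (3.7) give $E_m^{2\vartheta}\le C(E_{m-1}-E_m)$. Considering separately the cases $E_m\ge E_{m-1}/2$ and $E_m<E_{m-1}/2$, we find
$$E_m^{1-2\vartheta}-E_{m-1}^{1-2\vartheta}\ge C^{-1}.$$
Thus $E_m\le Cm^{-1/(2\vartheta-1)}$, and (3.6) and (3.8) give the rate. ∎

The theorem also applies to the classical method at bang-singular extremals. If $U=[-1,1]$ and $f$ is affine in $u$, then $W$ can be identified with the set of relaxed controls for $\{-1,1\}$, and the relaxed topology becomes the weak $L^2$ topology.

**Corollary 3.4** *In this situation, run Algorithm 1 with $\tau>0$, (3.1), and the test $|d_k|\le\beta_m^2$ in Step 3. If the hypotheses of Theorem 3.3 on accumulation points hold for the control set $\{-1,1\}$, then so do its conclusions. In particular, $(w^m)$ converges weakly in $L^2$.*

**Proof.** For every $v\in U$ we have $e^w\ge H_u\cdot(u-v)-\frac\gamma2|u-v|^2$. Take $v=u+\beta_m(\hat u-u)$, where $\hat u$ minimizes $H$. This gives $e\le e^w/\beta_m+2\gamma\beta_m$, so (3.3) holds with the strong gap. ∎

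The assumptions on accumulation points can be replaced by assumptions on the problem and the starting control.

**Corollary 3.5** *Suppose that no admissible control is abnormal and that every extremal is regular. There is $\eta_*>0$ such that Algorithm 2, with $\tau>0$ and (3.1), converges as in Theorem 3.3 whenever $P(r^0)+1/M_1\le\eta_*$. Without state constraints it converges from every initial control. The same holds for Algorithm 1 in the setting of Theorem 3.2, if no admissible control is weakly abnormal and every weak extremal is simple.*

**Proof.** By Lemma 3.1, it suffices to show that an accumulation point $r$ is admissible. The monotonicity in the proof of that lemma gives $P(r)\le P(r^0)+C/M_1$. Suppose $P(r)>0$. Dividing $(1,\lambda^m,a^m)$ by $M_m$ and passing to the limit, we find $\lambda\ne0$ with $\langle\lambda,G(r)\rangle\ge0$ for which the (weak) gap with $\lambda_0=0$ vanishes. Normalize $\lambda$. If such pairs existed with $P(r)$ arbitrarily small, the argument of Lemma 2.1 would give an admissible (weakly) abnormal control. ∎

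## 4 Examples

In all examples $T=1$.

**Example 1.** Consider $z'=w\in\{-1,1\}$ and $v'=u\in\mathbb R^2$, $|u|\le2$, with zero initial values. Put $s=z-|v|^2/10$, and take the cost
$$\tfrac12\int_0^1(s^2+|u|^2)dt+\tfrac14(|v(1)|^2-1)^2-\tfrac12|v(1)|^2 .$$
Along an extremal, the adjoint $p$ of $z$ satisfies $p'=-s$ and $p(1)=0$. Since $|v\cdot u|/5<1$, the minimum principle gives $(ps)'\le-s^2$. As $ps$ vanishes at both ends, $s=p=0$. The remaining conditions say that $u$ is constant, with $u=0$ or $|u|=1$. The value $w=1$ has weight $\frac12+\frac1{10}t|u|^2$.

Thus every extremal chatters on all of $I$, and the minimizers form a circle. All points are of type 3, with $\sigma=2p$ and $Y\dot\sigma=-4$. By Corollary 3.5, Algorithm 2 with $\tau>0$ and (3.1) converges from every initial control.

For $\tau=0$ it need not converge. Start from a classical control of cost less than $1/4$, and use classical $\hat r_k$. Step 5 allows any rotation of $(v,u)$ after the convex combination is formed. The weight of $w=1$ takes finitely many values at each iterate, so no iterate is extremal and the run is infinite. Every accumulation point has $|v(1)|=1$, and the rotations can make $v^m(1)$ point in two opposite directions infinitely often.

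**Example 2.** In Example 5 of [5], one minimizes $\int_0^1(\frac12y^2-w^2)dt$ subject to
$$y'=-y+w,\quad|w|\le1,\quad y(0)=1,\quad y(1)=0.5,\quad y\ge0.3.$$
The solution uses $w=-1$, then chatters along $y=0.3$, and finally uses $w=1$. For any multipliers, the adjoint $p$ of $y$ vanishes on the boundary arc, is nonnegative before it, and is nonpositive after it. It can only jump upward, so it is continuous. Off the arc, $p'=p-\lambda_0y$.

If $\lambda_0=0$, all multipliers therefore vanish. If $\lambda_0=1$, then $p\ne0$ off the arc, where the points are of type 1. On the arc they are of type 2, with $\dot\sigma=-0.6$, $\dot g(1)=-0.7$ and $\dot g(-1)=1.3$. This state-constrained chattering extremal is thus regular.

**Example 3.** Analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 3.2. We adapt the classical spiral construction discussed in [1]. In the plane, let $o(s)=(\cos s,\sin s)$ and
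$$q(s)=(1+1/s)o(s),\qquad n(s)=q(s)-q(s+e^{-s}).$$
Let $\chi$ be a smooth cutoff supported in $(-1,1)$ and equal to one near zero. For large $s$ and $|\nu|<s^{-2}$, define
$$\Phi(q(s)+\nu o(s))=\chi(s^2\nu)\Big(\nu\,n(s)\cdot o(s)-\int_s^\infty n\cdot q'\Big).$$
Cut $\Phi$ off at the initial end of this strip and extend it by zero. Each derivative is $O(s^je^{-s})$ for some $j$. Hence $\Phi$ is smooth and flat on the unit circle, and $\nabla\Phi(q(s))=n(s)$.

Take $y'=w\in[-2,2]^2$, $y(0)=0$, and the cost
$$\tfrac12\int_0^1|w|^2dt-\tfrac12|y(1)|^2+\Phi(y(1)).$$
Run Algorithm 1 with $\tau=0$ and $\gamma=\zeta_k=1$ from the constant control $q(s_0)$, with $s_0$ large. The Hessian of $\Phi$ is small, so unit steps are accepted. Therefore $w_k=q(s_k)$ with $s_{k+1}=s_k+e^{-s_k}$. Every constant control on the unit circle is an accumulation point of $(w_k)$, although the Hamiltonian is strongly convex in $u$.
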